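\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.4in, bottom=1.3in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title[Extremal-weight structures under limited independence]{Extremal-weight combinatorial structures with $k$-wise independent symmetric weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cheng, Liu, Tkocz and Xu found the typical weight of the heaviest perfect matching, spanning tree, Hamilton cycle, path, and copy of a fixed balanced graph $H$, for independent symmetric edge weights with regular light tails. We ask how far independence can be relaxed. For the first four problems, pairwise independence suffices. For Gaussian weights and every balanced $H$, we find the least $k$ such that $k$-wise independence forces their asymptotic formula. If $H$ is strictly balanced and has $\ell$ edges, this is $k=2\ell$, and we determine exactly how far the leading constant can drop at $k=2\ell-1$. We also find the exact amount of independence which forces a balanced graph to appear above its Erd\H{o}s--R\'enyi threshold.
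\end{abstract}

\maketitle

\section{Introduction}

Give the edges of a complete graph random weights and let $W_n$ be the largest weight of a structure from a given class. For the assignment problem, the first-order behaviour of $W_n$ was found in \cite{MS, LT1} for Gaussian weights and in \cite{LT2} for more general ones. Cheng, Liu, Tkocz and Xu \cite{CLTX} treated matchings, trees, cycles, paths and copies of a fixed balanced graph, for i.i.d.\ symmetric weights with regular tails. Their results say, for instance, that the heaviest triangle in $K_n$ with standard Gaussian weights typically weighs $(3\sqrt2+o(1))\sqrt{\log n}$.

In this note we determine how much independence these results need. For the triangle, it is enough that every six weights be independent. We construct Gaussian weights, every five of which are independent, for which the answer is $(4+o(1))\sqrt{\log n}$, and we show that $4$ is the smallest possible constant for such weights.

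The closest earlier work is that of Alon and Nussboim \cite{AN} on $k$-wise independent random graphs. For a balanced graph with $v$ vertices, $\ell$ edges and density $d=\ell/v>1/2$, they observed that the threshold for its appearance is preserved once $k\geq(1+o(1))v^4/16$. They also showed that for $k=\lceil 2d-1\rceil$ copies may appear \emph{below} the threshold (Observation 1 and Theorem 6 in \cite{AN}). The usual second moment proof needs only $k=2\ell$. Our main construction makes all copies disappear \emph{above} the threshold, and it does so for the largest possible $k$. For the tribes function, where the copies are replaced by disjoint sets of size $\ell$, Benjamini, Gurel-Gurevich and Peled located the analogous critical $k$ between $c\ell$ and $2\ell$ (Theorem 11 in \cite{BGP}).

\section{Results}

Let $\Lambda_*(t)=\sup_s\{st-\log\E e^{sX}\}$ be the rate function of a random variable $X$ and let $\Lambda_*^{-1}(t)=\inf\{s\geq0:\Lambda_*(s)\geq t\}$. As in \cite{CLTX}, we call $X$ \emph{good} if it is symmetric, $\E e^{sX}<\infty$ for small $|s|$, and either $X$ is bounded or $-\log\p{X>t}\sim\Lambda_*(t)$ as $t\to\infty$. We exclude the case $X=0$.

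Edge weights $(X_e)$ are \emph{$k$-wise independent} if any at most $k$ of them are independent. Their joint law is otherwise arbitrary and may depend on $n$. A \emph{$k$-wise independent $G_{n,p}$} is a random subgraph of $K_n$ whose edge indicators are $k$-wise independent with mean $p$. We write w.h.p.\ for ``with probability tending to $1$ as $n\to\infty$''.

The large structures need very little independence.

\begin{theorem}\label{thm:span}
Let the weights be pairwise independent copies of a good random variable. Let $W_n$ be the largest weight of a perfect matching in $K_{n,n}$, or of a spanning tree, a Hamilton cycle, or a path from $1$ to $2$ in $K_n$. In each case,
\[
W_n=(1+o(1))n\Lambda_*^{-1}(\log n),\qquad\text{w.h.p.}
\]
\end{theorem}

The argument of \cite{CLTX} does not give this, since a pairwise independent $G_{n,1/2}$ can be disconnected and have no perfect matching w.h.p.\ (Theorem 4 in \cite{AN}). Some independence is needed, as giving all edges the same Gaussian weight shows.

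From now on, $H$ is a fixed graph with $\ell\geq1$ edges, $v$ vertices, none of them isolated, and density $d=\ell/v$. Except in the proof of Theorem \ref{thm:span}, $W_n$ is the largest weight of a copy of $H$ in $K_n$. We identify graphs with their edge sets. We write $V(F)$ for the set of vertices covered by $F$ and $v(F)=|V(F)|$. The graph $H$ is \emph{balanced} if $|F|\leq d\,v(F)$ for all $F\subset H$.

For balanced $H$, call $F\subset H$ \emph{tight} if $|F|=d\,v(F)$. The empty set, $H$ and the components of $H$ are tight. The inequality $v(F\cup F')+v(F\cap F')\leq v(F)+v(F')$ must be an equality for tight $F,F'$, so for such sets
\begin{equation}\label{eq:lattice}
F\cup F'\text{ and }F\cap F'\text{ are tight},\qquad V(F\cap F')=V(F)\cap V(F').
\end{equation}
Thus every edge $e$ lies in a smallest tight set $J_e$. Its \emph{block} is $B_e=\{f: J_f=J_e\}$. Let $\ell^*$ be the largest number of edges in a component of $H$, and set
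\[
\tau(H)=\max_{e\in H}\big(|J_e|+|B_e|\big),\qquad \kappa(H)=\max\{\tau(H),\ell^*\}.
\]
If $H$ is \emph{strictly balanced}, that is only $\varnothing$ and $H$ are tight, then $\tau=\kappa=2\ell$. Cliques, cycles and trees are examples. In contrast, a triangle with a pendant path of length $r$ has $\tau=\kappa=\max\{6,r+4\}$, and a triangle with $r$ pendant edges has $\tau=6$ and $\kappa=\max\{6,r+3\}$.

Our main result is that $\kappa(H)$ is the exact amount of independence needed in Theorem 2(d) of \cite{CLTX}.

\begin{theorem}\label{thm:main}
Let $H$ be balanced.
\begin{enumerate}[(a)]
\item For $\kappa(H)$-wise independent copies of a good random variable,
\[
W_n=(1+o(1))\ell\Lambda_*^{-1}(d^{-1}\log n),\qquad\text{w.h.p.}
\]
\item There are $c>0$ and $(\kappa(H)-1)$-wise independent standard Gaussian weights such that
\[
\big|W_n-\ell\sqrt{2d^{-1}\log n}\big|\geq c\sqrt{\log n},\qquad\text{w.h.p.}
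\]
\end{enumerate}
\end{theorem}

For independent Gaussian weights, $W_n/\sqrt{2\log n}$ tends to $\sqrt{\ell v}$ in probability. The next theorem says how far this constant can move. Writing $a(F)=\sum_{e\in F}a_e$, let
\begin{align*}
P_k&=\big\{a\in[0,\infty)^H:\ a(F)\leq v(F)\text{ for all $F\subset H$ with }|F|\leq k\big\},\\
\beta_k&=\max_{a\in P_k}\sum_{e\in H}\sqrt{a_e},\\
\gamma_j&=\max_{F\subset H,\ 1\leq|F|\leq j}\Big\{\sqrt{|F|v(F)}+\sqrt{(\ell-|F|)(v-v(F))}\Big\}.
\end{align*}
By the Cauchy--Schwarz inequality $\gamma_j\leq\sqrt{\ell v}$, and the inequality is strict when $H$ is strictly balanced and $j<\ell$.

\begin{theorem}\label{thm:const}
Let the weights be standard Gaussian.
\begin{enumerate}[(a)]
\item For every $H$ and fixed $k\geq1$, all $k$-wise independent weights satisfy $W_n\leq(\beta_k+o(1))\sqrt{2\log n}$ w.h.p., and equality holds for some such weights.
\item Let $H$ be balanced and $1\leq j\leq\ell-1$. There are $(2j+1)$-wise independent weights with $W_n\leq(\gamma_j+o(1))\sqrt{2\log n}$ w.h.p. For $j=\ell-1$ this is best possible: all $(2\ell-1)$-wise independent weights satisfy
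\[
W_n\geq(\gamma_{\ell-1}-o(1))\sqrt{2\log n},\qquad\text{w.h.p.}
\]
\end{enumerate}
\end{theorem}

Behind Theorem \ref{thm:main} is the following result on random graphs.

\begin{theorem}\label{thm:graph}
Let $H$ be balanced.
\begin{enumerate}[(a)]
\item If $pn^{1/d}\to\infty$, then every $\tau(H)$-wise independent $G_{n,p}$ contains a copy of $H$ w.h.p.
\item For some $\eta>0$ and $p=n^{-1/d+\eta}$, there is a $(\tau(H)-1)$-wise independent $G_{n,p}$ which w.h.p.\ contains no copy of $H$.
\end{enumerate}
\end{theorem}

For $2$-balanced graphs, such as cliques and cycles, we find the exact threshold exponent under $(2\ell-1)$-wise independence in Section \ref{sec:two}.

\section{Proofs}

\subsection{Overview}
The lower bounds for copies of $H$ come from a second moment argument, applied to one block at a time. In the examples, we first expose a random environment which contains all the candidate copies. We then destroy them simultaneously with one shared random choice, whose effect can only be detected by looking at two candidates at once. In general this leaves a small error in the $k$-dimensional marginals, which a correction lemma removes.

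It suffices to give each construction with an arbitrarily small fixed error, since the error can then be sent to $0$ slowly with $n$. We always take $n$ large. Implicit constants may depend on all fixed parameters.

\subsection{Tail estimates}
Let $X$ be good, fix $\alpha>0$ and $\e\in(0,1)$, and let $b=\Lambda_*^{-1}(\alpha\log n)$. Then
\begin{equation}\label{eq:tails}
\Lambda_*(t)\geq\frac tb\,\alpha\log n\quad\text{for }t>b,\qquad\quad n^\alpha\,\p{X>(1-\e)b}\to\infty.
\end{equation}
The first claim follows from convexity and $\Lambda_*(0)=0$. The second follows from Lemma 4 of \cite{CLTX}, by which $\inf\{t>0:\p{X>t}\leq n^{-\alpha}\log n\}=(1-o(1))b$.

For standard Gaussian weights, let $A_e=X_e^2/(2\log n)$. We have $\E n^{\theta A_e}=(1-\theta)^{-1/2}$ for $\theta<1$. So if $F$ has bounded size and its weights are independent, then for fixed $s>0$,
\begin{equation}\label{eq:chi}
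\p{A(F)\geq s}\leq n^{-s+o(1)}.
\end{equation}
For $k$-wise independent weights and fixed $\delta>0$, a union bound gives that w.h.p.
\begin{equation}\label{eq:first}
A(F)\leq v(F)+\delta\qquad\text{for all $F\subset K_n$ with }|F|\leq k.
\end{equation}
Both bounds remain valid if the law of each weight has density at most $\log n$ with respect to the Gaussian law. Finally, given $a\in[0,\infty)^H$ and $\e\in(0,1)$, we define Gaussian thresholds $x_e$ by
\begin{equation}\label{eq:levels}
\p{X>x_e}=p_e=\Big(1-\frac1{\log n}\Big)n^{-(1-\e)a_e}.
\end{equation}
Then $x_e=(\sqrt{(1-\e)a_e}+o(1))\sqrt{2\log n}$, also when $a_e=0$.

\subsection{Three lemmas}
Fix disjoint sets $V_u\subset[n]$, $u\in V(H)$, each of size $m=\lfloor n/v\rfloor$. A \emph{placement} of $F\subset H$ is a map $\psi$ on $V(F)$ with $\psi(u)\in V_u$ for all $u$. Given thresholds $(x_e)_{e\in H}$, it is \emph{open} if $X_{\psi(e)}>x_e$ for all $e\in F$. The first lemma builds a copy of $H$ by successive extensions, an idea which for binomial random graphs goes back to Bollob\'as \cite{B}.

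\begin{lemma}\label{lm:embed}
Let $B_1,\dots,B_s$ be a partition of $H$, let $R_i$ be a union of some of $B_1,\dots,B_{i-1}$, and put $J_i=R_i\cup B_i$, $U_i=V(J_i)\setminus V(R_i)$. Suppose that the $U_i$ are disjoint and that $V(R_i)=\bigcup_{j:B_j\subset R_i}U_j$. Let the weights be $k$-wise independent copies of $X$, where $k\geq\max_i(|J_i|+|B_i|)$, and let $p_e=\p{X>x_e}>0$. If
\begin{equation}\label{eq:embed}
n^{v(R_i)-v(F)}\Big(\prod_{e\in F\setminus R_i}p_e^{-1}-1\Big)\to0\qquad\text{whenever }R_i\subset F\subset J_i,
\end{equation}
then w.h.p.\ there is an open placement of $H$.
\end{lemma}

\begin{proof}
Condition on a given placement of $R_i$ being open, and let $N$ count its open extensions to $J_i$. The conditional mean of $N$ is $\lambda_i=m^{|U_i|}\prod_{e\in B_i}p_e$. Two extensions together use at most $|J_i|+|B_i|\leq k$ edges. If they agree exactly on a vertex set $U\supset V(R_i)$, and $F$ is the set of edges of $J_i$ inside $U$, then the conditional covariance of their indicators is
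\[
\prod_{e\in B_i}p_e^2\cdot\Big(\prod_{e\in F\setminus R_i}p_e^{-1}-1\Big).
\]
There are at most $m^{2|U_i|+v(R_i)-v(F)}$ such pairs. By \eqref{eq:embed}, the conditional variance of $N$ is $o(\lambda_i^2)$. Call an open placement of $R_i$ \emph{poor} if $N<\lambda_i/2$. The expected number of open placements of $R_i$ is $M_i=\prod_{j:B_j\subset R_i}\lambda_j$, so by Chebyshev's inequality the expected number of poor ones is $o(M_i)$.

Now place $U_1,\dots,U_s$ in turn. At step $i$, stop if the current placement of $R_i$ is poor, and otherwise choose one of its open extensions to $J_i$ uniformly at random. Given the weights and the past, step $j$ produces any prescribed values on $U_j$ with probability at most $2/\lambda_j$. Hence, given the weights, we reach step $i$ with a prescribed placement of $R_i$ with probability at most $2^s/M_i$. Summing over the poor placements and taking the expectation, we see that the process stops at step $i$ with probability $o(1)$.
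\end{proof}

The second lemma provides the shared random choice. The passage from $j$ to $2j+1$ is in the spirit of the $(u\,|\,u+v)$ construction in Lemma 22 of \cite{BGP}.

\begin{lemma}\label{lm:coin}
For integers $j,T\geq1$ there is $C$ with the following property. Let $0<\rho<1/C$ and let a finite set be partitioned into classes of size at most $T$. Then it has a random subset $S$ whose indicators are $(2j+1)$-wise independent with mean $\rho$, and which with probability at least $1-C\rho$ has at most $j$ elements in every class.
\end{lemma}

\begin{proof}
For a class $K$, let $\mu_K(S)=\rho^{|S|}(1-\rho)^{|K\setminus S|}$ and
\[
\nu_K(S)=\sum_{S\subset U\subset K,\ |U|\leq j}(-1)^{|U\setminus S|}\rho^{|U|},\qquad S\subset K.
\]
Then $\nu_K(S)=0$ for $|S|>j$, and $\nu_K(S)=(1+O(\rho))\mu_K(S)$ otherwise. By inclusion-exclusion, $\sum_{S\supset U}\nu_K(S)=\rho^{|U|}$ for $|U|\leq j$. So for large $C$, $\nu_K$ is a probability measure which agrees with $\mu_K$ on any at most $j$ coordinates, and $(1-C\rho)\nu_K\leq\mu_K$. Write $\mu_K=(1-C\rho)\nu_K+C\rho\,\nu_K'$. The probability measure $\nu_K'$ also agrees with $\mu_K$ on any at most $j$ coordinates.

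Let $S$ have the law $(1-C\rho)\bigotimes_K\nu_K+C\rho\bigotimes_K\nu_K'$. A set of at most $2j+1$ coordinates meets at most one class in more than $j$ elements. On all the other classes both product measures have the correct marginals, and on the exceptional class the mixture is $\mu_K$.
\end{proof}

For a product measure $\mu$, let $\Pi$ be the orthogonal projection in $L_2(\mu)$ onto the span of the functions of at most $k$ coordinates. It fixes a product of $r$ mean-zero functions of distinct coordinates if $r\leq k$, and annihilates it if $r>k$. A probability measure with density $L$ has the same marginals as $\mu$ on all sets of at most $k$ coordinates if and only if $\Pi L=1$. The third lemma is a variant of known results on closeness to $k$-wise independence \cite{AGM, AAK, OZ}. We need a form which allows polynomially small atoms.

\begin{lemma}\label{lm:fix}
Fix $k,D,\theta>0$ and an integer $t\geq(3+D)k/\theta$. Let $\mu$ be a product of at most $n^2$ finite probability spaces, each with all atoms of mass at least $n^{-D}$. If a probability density $L$ satisfies $\E_\mu(\Pi L-1)^{2t}\leq n^{-3\theta t}$, then there is a probability density $L'\geq L/(1+2n^{-\theta})$ with $\Pi L'=1$. In particular, the two laws are within $2n^{-\theta}$ in total variation.
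\end{lemma}

\begin{proof}
The kernel of $\Pi$ is $\sum_{|I|\leq k}\prod_{i\in I}(\1_{x_i=y_i}/\mu_i(x_i)-1)$, so $\|\Pi f\|_\infty\leq n^{(3+D)k}\|f\|_1$. Put $g=\Pi L-1$, $\sigma=n^{-\theta}$ and
\[
h=g\1_{|g|\leq\sigma}+\Pi\big(g\1_{|g|>\sigma}\big).
\]
Then $\Pi h=g$. Moreover $\|g\1_{|g|>\sigma}\|_1\leq\sigma^{1-2t}\E_\mu g^{2t}\leq\sigma^{1+t}$, so $\|h\|_\infty\leq2\sigma$. Take $L'=(L+2\sigma-h)/(1+2\sigma)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:span}}
Let $b=\Lambda_*^{-1}(\log n)$. By Chernoff's inequality and \eqref{eq:tails},
\[
\E(|X|-b)_+\leq2\int_b^\infty n^{-t/b}\,dt=\frac{2b}{n\log n}.
\]
Summing over all edges and using Markov's inequality, we find that w.h.p., simultaneously for all edge sets $F$,
\begin{equation}\label{eq:any}
\sum_{e\in F}|X_e|\leq|F|b+o(nb).
\end{equation}
This gives the upper bound.

For the lower bound, fix $\e\in(0,1)$ and keep the edges of weight above $(1-\e)b$. By \eqref{eq:tails}, the expected degree $\Delta$ tends to infinity, and by pairwise independence each degree has variance at most $\Delta$. We can therefore reduce the maximum degree to at most $\lceil\Delta\rceil$ by deleting at most $2n\sqrt\Delta$ edges in expectation. By the inequalities of Chebyshev and Markov, w.h.p.\ there remain $(1+o(1))n\Delta$ edges in $K_{n,n}$, and $(1+o(1))n\Delta/2$ in $K_n$.

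In $K_{n,n}$, K\"onig's edge-colouring theorem now gives a matching of $n-o(n)$ kept edges, which we extend to a perfect matching. In $K_n$ we use Alon's theorem \cite{A}: the edges of a graph of maximum degree at most $\Delta$ can be partitioned into $(1/2+o(1))\Delta$ forests of paths, as $\Delta\to\infty$. One of these forests has $n-o(n)$ edges. Remove its edges at the vertices $1$ and $2$ and extend it to a Hamilton path from $1$ to $2$. This is a spanning tree, and one more edge makes it a Hamilton cycle. In each case the added edges contribute $o(nb)$ by \eqref{eq:any}, so $W_n\geq(1-\e-o(1))nb$ w.h.p.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:graph}}
The set $R_e=J_e\setminus B_e$ is the union of all proper tight subsets of $J_e$. Indeed, such a subset contains no edge of $B_e$, while $J_f\subsetneq J_e$ for $f\in R_e$. In particular, $R_e$ is tight.

\emph{Part (a).} List the distinct triples $(J_e,B_e,R_e)$ as $(J_i,B_i,R_i)$, with $|J_i|$ nondecreasing, and let $U_i=V(J_i)\setminus V(R_i)$. A tight set which meets $B_j$ contains $J_j$, so $R_i$ is a union of earlier blocks.

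Let $F$ be tight. If $U_j$ meets $V(F)$, then by \eqref{eq:lattice} the tight set $J_j\cap F$ is not contained in $R_j$, so $J_j\subset F$. Taking $F=J_i$ and using symmetry, we see that the $U_j$ are disjoint. Also, each $u\in V(F)$ lies in $U_j$ for the first $j$ such that $J_j\subset F$ and $u\in V(J_j)$. Hence $V(F)=\bigcup_{j:B_j\subset F}U_j$, and this applies to $F=R_i$.

Finally, if $R_i\subsetneq F\subset J_i$, then $|F\setminus R_i|\leq d(v(F)-v(R_i))$, so the expression in \eqref{eq:embed} is at most $(pn^{1/d})^{-|F\setminus R_i|}\to0$. We conclude by applying Lemma \ref{lm:embed} to the edge indicators.

\emph{Part (b): the environment.} Let $(J,B,R)$ be a triple attaining $\tau(H)$ and let
\[
k=\tau(H)-1=|R|+2|B|-1.
\]
We shall destroy all copies of $J$. Fix an integer $q\geq2$ and set
\[
p=n^{-1/d+\eta},\qquad\rho=n^{-(k|J|+4)\eta}.
\]
Let $\Gamma$ be a binomial random graph with edge probability $qp/\rho$. Call it \emph{sparse} if it has no subgraph on at most $2v$ vertices of density greater than $d$. We choose $\eta>0$, depending only on $H$, so small that $qp/\rho\to0$ and, by the first moment, $\Gamma$ is sparse w.h.p.

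Suppose that $\Gamma$ is sparse, and let $J^i=R^i\cup B^i$, $i=1,\dots,N$, be the copies of $J$ in it. Here $R^i$ is the union of the proper tight subsets of $J^i$. For $i\neq j$,
\[
|J^i\cap J^j|=2|J|-|J^i\cup J^j|\geq d\big(2v(J)-v(J^i\cup J^j)\big)\geq d\,v(J^i\cap J^j).
\]
So $J^i\cap J^j$ is a proper tight subset of $J^i$, and therefore
\begin{equation}\label{eq:private}
B^i\cap J^j=\varnothing\qquad\text{for }i\neq j.
\end{equation}

\emph{The labels.} Give each $e\in\Gamma$ a label $(Y_e,Z_e)\in\{0,1\}\times\Z_q$, and let
\[
G=\{e\in\Gamma:\ Y_e=1,\ Z_e=0\}.
\]
Let $\mu$ be the law under which all the $Y_e$ and $Z_e$ are independent, $\E Y_e=\rho$ and $Z_e$ is uniform. We regard each label as one coordinate. If for every $\Gamma$ the labels have the same marginals as $\mu$ on sets of at most $k$ edges, then $G$ is a $k$-wise independent $G_{n,p}$.

We first define an approximate law for sparse $\Gamma$. Let $s_i=\sum_{e\in B^i}Z_e$. By \eqref{eq:private}, under $\mu$ these sums are independent and uniform. Call $J^i$ \emph{active} if $Y_e=1$ on $J^i$. Sample $Y$ as under $\mu$, and then sample $Z$ uniformly subject to all active copies having the same value of $s_i$. The common value is uniform, and a copy $J^i\subset G$ is active with $s_i=0$. So under this law $G$ contains a copy of $J$ with probability at most $1/q$.

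By the orthogonality of characters, the density of this law with respect to $\mu$ is
\[
L=\sum_{c\in\Z_q^N:\ \sum_ic_i=0}\chi_c\prod_{e\in J(c)}Y_e,\qquad\chi_c=\exp\Big(\frac{2\pi\sqrt{-1}}{q}\sum_ic_is_i\Big),
\]
where $J(c)$, $B(c)$, $R(c)$ denote the unions of $J^i$, $B^i$, $R^i$ over the $i$ with $c_i\neq0$.

\emph{The error in the marginals.} By \eqref{eq:private}, $B(c)$ and $R(c)$ are disjoint, and $\chi_c\prod_{e\in B(c)}Y_e$ is a product of mean-zero functions, one for each edge of $B(c)$. Expanding $Y_e=\rho+(Y_e-\rho)$ on $R(c)$, we obtain $g=\Pi L-1=\sum_{c\neq0}\alpha_c\chi_c$, where $c$ still has sum zero and
\[
\alpha_c=\prod_{e\in B(c)}Y_e\sum_{S\subset R(c),\ |S|\leq k-|B(c)|}\rho^{|R(c)\setminus S|}\prod_{e\in S}(Y_e-\rho).
\]
Only vectors $c$ with at most $k$ nonzero entries contribute, so this sum has boundedly many terms. The value of $k$ enters here. A nonzero $c$ with sum zero has at least two nonzero entries, so $|S|\leq k-2|B|<|R|$, and every term contains a factor $\rho$. With $y_e=\max\{Y_e,\rho\}$, every term of $\alpha_c$ is thus bounded in absolute value both by $\rho$ and by $\prod_{e\in J(c)}y_e$. Hence
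\[
\alpha_c^2=O\Big(\rho\prod_{e\in J(c)}y_e\Big).
\]

Form $\tilde G$ by keeping each $e\in\Gamma$ independently with probability $y_e$, and let $\tilde N$ count the copies of $J$ in $\tilde G$. A set of size $\tilde N$ has at most $\tilde N^k$ nonempty subsets of size at most $k$, so
\[
\sum_{c\neq0}\alpha_c^2=O\big(\rho\,\E[\tilde N^k\mid\Gamma,Y]\big).
\]
Let $t$ be as in Lemma \ref{lm:fix}, with $\theta=\eta$ and $D=(k|J|+5)\eta$. By hypercontractivity (Theorem 10.21 in \cite{O}), a real sum $f$ of functions each depending on at most $k$ of a family of independent uniform $\Z_q$-valued variables satisfies $\|f\|_{2t}\leq C(q,k,t)\|f\|_2$. We apply this to $g$ as a function of $Z$. The $\chi_c$ are orthonormal, so by Jensen's inequality,
\begin{equation}\label{eq:moment}
\E\big[\1_{\{\Gamma\text{ sparse}\}}\,\E_\mu g^{2t}\big]=O\big(\rho^t\,\E\tilde N^{kt}\big).
\end{equation}

Unconditionally, $\tilde G$ is a binomial random graph with edge probability $\tilde p=qp(2-\rho)$. To bound $\E\tilde N^r$, choose $r$ copies of $J$ in $K_n$ one by one. A copy which meets the union of the previous ones in a set isomorphic to $F\subset J$ can be chosen in $O(n^{v(J)-v(F)})$ ways and has $|J|-|F|$ new edges. As $H$ is balanced, $n^{v(F)}\tilde p^{|F|}\geq1$, so each copy contributes a factor $O(n^{v(J)}\tilde p^{|J|})=O(n^{\eta|J|})$. Thus $\E\tilde N^{kt}=O(n^{\eta|J|kt})$, and \eqref{eq:moment} is $O(n^{-4\eta t})$.

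\emph{The correction.} By Markov's inequality, w.h.p.\ $\Gamma$ is sparse and $\E_\mu g^{2t}\leq n^{-3\eta t}$. For such $\Gamma$, draw the labels from the density $L'$ of Lemma \ref{lm:fix}. For all other $\Gamma$, draw them from $\mu$. Then $G$ is a $k$-wise independent $G_{n,p}$ which contains a copy of $J$ with probability at most $1/q+o(1)$. Since $\eta$ does not depend on $q$, we may let $q\to\infty$ slowly.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:const}}

\emph{Part (a): the bound.} By \eqref{eq:first}, w.h.p.\ the vector $(A_e/(1+\delta))$ of every copy of $H$ lies in $P_k$. Then $W_n\leq\sqrt{1+\delta}\,\beta_k\sqrt{2\log n}$.

\emph{Part (a): the example.} Let $a\in P_k$ attain $\beta_k$, fix $\e\in(0,1)$ and define $p_e,x_e$ by \eqref{eq:levels}. Choose a placement $\psi$ of $H$ uniformly at random, and condition independent Gaussian weights on $\psi$ being open. The resulting law has density
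\[
L=\E_\psi\prod_{e\in H}\xi_e(\psi),\qquad\xi_e(\psi)=p_e^{-1}\1_{\{X_{\psi(e)}>x_e\}},
\]
and $W_n\geq\sum_ex_e$ under this law. We have
\[
\Pi L-1=\sum_{F\subset H,\ 1\leq|F|\leq k}g_F,\qquad g_F=\E_\psi\prod_{e\in F}(\xi_e(\psi)-1).
\]
We estimate $\E g_F^{2t}$ under independent weights, writing $g_F^{2t}$ as an average over independent placements $\psi_1,\dots,\psi_{2t}$. Let $F_i$ be the set of $e\in F$ such that $\psi_i(e)=\psi_j(e)$ for some $j<i$. The expectation over the weights vanishes unless every edge of $K_n$ that is used is used at least twice. In that case $\sum_i|F_i|\geq t|F|$, so at least $t$ of the $F_i$ are nonempty. Since $|\E(\xi_e-1)^r|\leq p_e^{1-r}$, the expectation is at most $\prod_i\prod_{e\in F_i}p_e^{-1}$ in absolute value.

Given the earlier placements, $F_i$ equals a given set $F'$ with probability at most $(2t/m)^{v(F')}$. For nonempty $F'\subset F$, as $a\in P_k$,
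\[
(2t/m)^{v(F')}\prod_{e\in F'}p_e^{-1}=O(n^{-\e v(F')})=O(n^{-2\e}).
\]
Therefore $\E(\Pi L-1)^{2t}=O(n^{-2\e t})$ for every fixed $t$.

The points $x_e$ cut the line into intervals of Gaussian measure at least $n^{-2}$, and $L$ depends only on which intervals the weights fall into. Apply Lemma \ref{lm:fix} to these discretised weights, with $\theta=\e/2$. Viewed as a density for the weights themselves, $L'$ gives $k$-wise independent standard Gaussians. W.h.p.\ they satisfy $W_n\geq\sum_ex_e=(\sqrt{1-\e}\,\beta_k+o(1))\sqrt{2\log n}$.

\emph{Part (b): the bound.} Let $F$ attain $\gamma_{\ell-1}$. Let $a^1_e=v(F)/|F|$ on $F$ and $a^1_e=(v-v(F))/(\ell-|F|)$ on $H\setminus F$, and put $a^s_e=(1-s)d^{-1}+sa^1_e$. Then $a^s(H)=v$ for all $s$, and $a^0\in P_\ell$ because $H$ is balanced. Take the least $s\in[0,1]$ such that $a^s(R)=v(R)$ for some nonempty $R\subsetneq H$. It exists since $a^1(F)=v(F)$. The vector $a=a^s$ lies in $P_\ell$, and by concavity
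\[
\sum_e\sqrt{a_e}\geq(1-s)\sqrt{\ell v}+s\gamma_{\ell-1}\geq\gamma_{\ell-1}.
\]

Apply Lemma \ref{lm:embed} with the thresholds \eqref{eq:levels} and with $R_1=\varnothing$, $B_1=R_2=R$, $B_2=H\setminus R$. The independence required is $\max\{2|R|,2\ell-|R|\}\leq2\ell-1$. If $R_i\subset F'\subset J_i$ and $w=v(F')-v(R_i)$, then $a(F'\setminus R_i)\leq w$. So the expression in \eqref{eq:embed} is $O(n^{-\e w})$ when $w>0$, and $O(1/\log n)$ when $w=0$. Thus w.h.p.\ $W_n\geq(\sqrt{1-\e}\,\gamma_{\ell-1}-o(1))\sqrt{2\log n}$.

\emph{Part (b): the example.} Fix $\delta\in(0,1)$, let $\rho=1/\log n$ and define $z=o(\sqrt{\log n})$ by $\p{X>z}=\rho$. For $e\in K_n$, take independent Gaussians $X_e'$ and $X_e''$, conditioned to be greater than $z$ and at most $z$, respectively. Here we let $A_e=(X'_e)^2/(2\log n)$, so that \eqref{eq:chi} holds, and \eqref{eq:first} holds with $k=\ell$.

Call $Q\subset K_n$ a \emph{core} if $j<|Q|\leq\ell$ and
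\[
A(Q\setminus F)\geq v(Q)-v(F)+\delta\qquad\text{for all nonempty }F\subsetneq Q.
\]
Partition the edges of $K_n$ into classes as finely as possible subject to every core lying in one class. We claim that for a fixed integer $r>2/\delta$, w.h.p.\ all classes have at most $1+r\ell$ edges.

In a larger class we can find an edge $e_0$ and cores $Q_1,\dots,Q_r$ such that each set
\[
F_i=Q_i\cap(\{e_0\}\cup Q_1\cup\dots\cup Q_{i-1})
\]
is a nonempty proper subset of $Q_i$. Given the earlier sets and $w_i=v(Q_i)-v(F_i)$, there are $O(n^{w_i})$ choices for $Q_i$. The events $A(Q_i\setminus F_i)\geq w_i+\delta$ involve disjoint sets of edges, and by \eqref{eq:chi} they have probabilities at most $n^{-w_i-\delta+o(1)}$. So the expected number of such sequences is at most $n^{2-r\delta+o(1)}\to0$, which proves the claim.

If the classes are this small, choose $S\subset K_n$ by Lemma \ref{lm:coin}. Otherwise, put each edge in $S$ independently with probability $\rho$. Let $X_e=X'_e$ for $e\in S$ and $X_e=X''_e$ for $e\notin S$. Given $X'$ and $X''$, any $2j+1$ indicators of $S$ are independent with mean $\rho$, so the $X_e$ are $(2j+1)$-wise independent standard Gaussians. Moreover, w.h.p.\ $S$ contains no core and \eqref{eq:first} holds. We assume both.

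Take any copy of $H$, identify it with $H$, and put $a_e=A_e\1_{\{e\in S\}}$. Its weight is at most $\sqrt{2\log n}\sum_e\sqrt{a_e}+\ell z$. Let $Q$ minimise $v(Q)-a(Q)+\delta|Q|$ over the nonempty subsets of $H$. Then $a(Q\setminus F)\geq v(Q)-v(F)+\delta$ for all nonempty $F\subsetneq Q$. If $|Q|>j$, then taking $F=Q\setminus\{e\}$ shows that $a_e>0$ for every $e\in Q$. This makes $Q$ a core contained in $S$, which is impossible. So $|Q|\leq j$. By \eqref{eq:first} and by comparing $Q$ with $H$,
\[
a(Q)\leq v(Q)+\delta,\qquad a(H\setminus Q)\leq v-v(Q)+\delta\ell.
\]
The Cauchy--Schwarz inequality, applied on $Q$ and on $H\setminus Q$, gives $\sum_e\sqrt{a_e}\leq\gamma_j+O(\sqrt\delta)$, with an implicit constant depending only on $\ell$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}
Let $b=\Lambda_*^{-1}(d^{-1}\log n)$.

\emph{Part (a).} Fix $\e\in(0,1)$. By \eqref{eq:tails} and Theorem \ref{thm:graph}(a), w.h.p.\ some copy of $H$ has all its weights above $(1-\e)b$. For the upper bound, let $K$ be a component of $H$. Since $|K|\leq\kappa(H)$, the weights on a copy of $K$ are independent. By Chernoff's inequality and \eqref{eq:tails}, their sum exceeds $(1+\e)|K|b$ with probability at most $n^{-(1+\e)|K|/d}=n^{-(1+\e)v(K)}$. A union bound over the copies of each component, as in \cite{CLTX}, gives $W_n\leq(1+\e)\ell b$ w.h.p.

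\emph{Part (b), when $\tau(H)>\ell^*$.} Now $b=\sqrt{2d^{-1}\log n}$. Let $G$ and $p$ be as in Theorem \ref{thm:graph}(b), and define $x$ by $\p{X>x}=p$, so that $x=(\sqrt{1-d\eta}+o(1))b$. Given $G$, draw independent Gaussians, conditioned to exceed $x$ on $G$ and to be at most $x$ elsewhere. These weights are $(\kappa(H)-1)$-wise independent standard Gaussians.

W.h.p.\ every copy of $H$ has an edge of weight at most $x$. Since $\kappa(H)-1\geq\ell^*$, we can apply \eqref{eq:first} to its components, so w.h.p.\ every copy also satisfies $\sum_eX_e^2\leq(1+o(1))\ell b^2$. Then
\[
2b\sum_eX_e=\sum_eX_e^2+\ell b^2-\sum_e(X_e-b)^2\leq(2+o(1))\ell b^2-(b-x)^2,
\]
and so $W_n\leq\ell b-c\sqrt{\log n}$ w.h.p., for some $c>0$.

\emph{Part (b), when $\tau(H)\leq\ell^*$.} Let $k=\ell^*-1\geq1$. By Theorem \ref{thm:const}(a), it suffices to show that $\beta_k>\sqrt{\ell v}$. Let $K$ be a component with $\ell^*$ edges, pick $e_0\in K$, and define the vector
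\[
u=\1_{e_0}+\sum_{e\in K}\sum_{f\in J_e}(\1_e-\1_f),
\]
where $\1_e$ is the coordinate vector of $e$. It is supported on $K$ and $u(H)=1$.

We claim that $u(F)\leq0$ for every tight $F$ with $|F|\leq k$. This is clear if $F\cap K=\varnothing$. Otherwise, as $K$ is connected and not contained in $F$, some $e\in K\setminus F$ has an end in $V(F)$, and then $J_e\cap F\neq\varnothing$ by \eqref{eq:lattice}. This edge contributes at most $-1$ to $u(F)$. Every other edge outside $F$ contributes at most $0$, and every $e\in F$ contributes $0$ because $J_e\subset F$. The term $\1_{e_0}$ contributes at most $1$, and the claim follows.

For the constant vector $d^{-1}$, the constraints given by sets which are not tight hold strictly. So $a_e=d^{-1}+\e u_e$ defines a point of $P_k$ for small $\e>0$, and
\[
\beta_k\geq\sum_e\sqrt{a_e}=\sqrt{\ell v}+\tfrac12\e\sqrt d+O(\e^2)>\sqrt{\ell v}.
\]
This finishes the proof.\hfill$\square$

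\section{Final remarks}

\subsection{Conclusion}
All the high probability formulae of \cite{CLTX} hold under a bounded amount of independence, and Gaussian examples show that the amounts found here cannot be lowered. For copies of $H$ with Gaussian weights, Theorem \ref{thm:const} gives the largest possible leading constant for every $k$. We have not determined the smallest one in general when $k\leq2\ell-2$, even for the triangle with $k=4$.

\subsection{The threshold at $k=2\ell-1$}\label{sec:two}
Let $v\geq3$ and $d_2=(\ell-1)/(v-2)$. The graph $H$ is \emph{$2$-balanced} if $|F|-1\leq d_2(v(F)-2)$ for all nonempty $F\subset H$. For such graphs our lemmas locate the threshold exponent.

\begin{theorem}
Let $H$ be $2$-balanced. If $pn^{1/d_2}\to\infty$, then every $(2\ell-1)$-wise independent $G_{n,p}$ contains a copy of $H$ w.h.p. If $p=n^{-\alpha}$ with fixed $\alpha>1/d_2$, then some $(2\ell-1)$-wise independent $G_{n,p}$ w.h.p.\ contains none.
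\end{theorem}

\begin{proof}
For the first claim, use Lemma \ref{lm:embed} with $R_1=\varnothing$, $B_1=R_2=\{e\}$ and $B_2=H\setminus\{e\}$. Condition \eqref{eq:embed} holds for $i=1$ because $d_2\geq1/2$, and for $i=2$ because $H$ is $2$-balanced.

For the second, let $\Gamma$ be a binomial random graph with edge probability $p\log n$. For nonempty $F\subsetneq H$ we have $v-v(F)\leq(\ell-|F|)/d_2$, so
\[
n^{v-v(F)}(p\log n)^{\ell-|F|}\leq n^{-\delta+o(1)},\qquad\delta=\alpha-1/d_2.
\]
Partition $\Gamma$ as finely as possible subject to each copy of $H$ lying in one class. The count of sequences in the proof of Theorem \ref{thm:const}(b), with copies of $H$ in place of cores, again gives $n^{2-r\delta+o(1)}$. So w.h.p.\ the classes have bounded size. In that case choose $G\subset\Gamma$ by Lemma \ref{lm:coin}, with $j=\ell-1$ and $\rho=1/\log n$. Otherwise keep the edges of $\Gamma$ independently with probability $\rho$. Then $G$ is a $(2\ell-1)$-wise independent $G_{n,p}$, and w.h.p.\ it has fewer than $\ell$ edges in each class.
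\end{proof}

For example, a $6$-wise independent random graph contains a triangle w.h.p.\ as soon as its expected degree tends to infinity, whereas a $5$-wise independent one with expected degree $n^{1/2-\e}$ can be triangle-free w.h.p.

\subsection{Other distributions}
Theorem \ref{thm:main}(b) does not extend to every good distribution. For bounded $X$, the edges whose weight is within $\e$ of the essential supremum form a random graph of constant density. Under $4$-wise independence this graph is quasirandom w.h.p., by Theorem 1 of \cite{AN}, so it contains every fixed graph. Hence for bounded weights $k=4$ suffices for every balanced $H$. It would be interesting to find the critical $k$ for two-sided exponential weights.

\end{document}
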